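# Load–Reserve Certificates Require Nearly Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflection-coupling analyses of diffusion samplers take two inputs: a score residual and a radial profile of the learned drift. Their constants contain no explicit dimension, but they are exponential in the load of the profile. We determine, up to a shift in noise level, for which data both inputs can be bounded independently of dimension. For every learned field, gradient or not, the load and the squared residual control the relative entropy from the smoothed data to the nearest strongly log-concave law. The estimate is linear, dimension-free, and uses no Lipschitz constant. A matching construction shows that this relative entropy is the only obstruction. For every law on a finite product alphabet with entropy of order $d$, accurate scores at low noise have load of order at least $d$, and every affine-tail cost has exponentially small slope. The proof rests on a log-Sobolev-type inequality for monotone fields with small curl.

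## 1 Introduction

Wasserstein guarantees for diffusion samplers need a stability estimate for the learned reverse flow. Lyu and Huang [1] obtain one from a radial profile of the learned drift. They summarize the profile by a load $A_R$, accumulated below a cutoff $R$, and a reserve $m_R$ beyond it. At unit noise, their transportation cost has tail slope and contraction rate

$$
a_R=e^{-(A_R+1)/2},\qquad \rho_R=(m_R\wedge R^{-2})\,a_R. \tag{1}
$$

The score residual $\eta$ is propagated additively, and the terminal bound is divided by $a_R$.

The reach of this result depends on how small the load can be. For exact scores of Gaussian mixtures, [1] bounds it by a multiple of the squared diameter of the centers, which is typically of order $d$. The certificate, however, concerns the *learned* field. That field may differ arbitrarily from the score on atypical points, and it need not be a gradient. One could therefore hope that better training or verification gives small loads for much richer data.

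We show that it cannot. Write $p_v$ for the data smoothed by Gaussian noise of variance $v$.

**Theorem 1 (Informal).** *Suppose a vector field is within $\eta$ of $\nabla\log p_v$ in $L^2(p_v)$, and has load $A_R$ and reserve at least $m>0$. Then*

$$
A_R+mR^2+\frac{\eta^2}{m}\ \gtrsim\ (1\wedge ms)^2\inf_{q\ \text{log-concave}}\mathrm{KL}(p_{v+s}\,\|\,q)\qquad\text{for every }s>0,
$$

*with a universal constant. The comparison law can be taken strongly log-concave. Conversely, bounded relative entropy to a strongly log-concave law yields a dimension-free certificate. See Theorem 4, Proposition 3 and Corollary 1.*

**Contributions.**

- *A lower bound for every learned field.* Residual and load cannot both be bounded unless the smoothed data are at bounded relative entropy from log-concavity. A second bound needs no positive reserve and covers every affine-tail cost.
- *A matching construction.* Whenever a dimension-free certificate exists, one can be obtained at slightly higher noise by adding a bounded field to a strongly log-concave score. In this sense, the bounded-amplitude transfer of [1] already reaches all certifiable data.
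- *An exponential obstruction for quantized data.* Positive entropy per coordinate forces load $\Omega(d)$, even with a small constant error per coordinate. This matches the order of the mixture bound in [1].

### 1.1 Technique overview

The gradient case is easy. The profile places the learned potential within $A_R+mR^2/2$ of a strongly convex function, and the transport proof of the log-Sobolev inequality finishes the argument. A general field has no potential to convexify. Its $L^2$ projection onto gradients need not inherit the profile, even for a rotation field under an anisotropic Gaussian.

We first transfer the certificate to the exact score, where it survives only on average over couplings of $p_v$ with itself. Three steps then recover convexity.

1. The averaged inequality makes the denoiser contractive on average. Kantorovich duality and Kirszbraun's theorem replace it by a true contraction. This removes the load.
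2. We run the resulting zero-load sampler. Itô's isometry shows that its conditional mean approximates the exact one in both value and Jacobian. The exact Jacobian is symmetric, so we obtain a monotone field with small curl.
3. We apply Brenier's polar factorization to this field. Small curl nearly restores the trace–determinant inequality for the measure-preserving factor, and monotonicity then bounds the failure of cyclic monotonicity.

## 2 Related work

**Radial profiles and stability.** Eberle [2] constructs contracting concave costs from radial profiles. Conforti [3] and Gentiloni-Silveri and Ocello [4] propagate weak log-concavity along Gaussian smoothing. Time-uniform functional inequalities are proved in [5], and Lu [6] obtains dimension-free contraction in every $W_p$ for gradient drifts dissipative at large distances. These works, like [1], derive stability from a geometric hypothesis. We ask which data admit an accurate field satisfying that hypothesis. We know of no earlier dimension-free converse for non-gradient fields.

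**Approximation by log-concave laws.** Projection onto log-concave laws in relative entropy is studied in [7]. Convexifying a potential that is convex at infinity is a standard route to functional inequalities; see [8]. This is the closest precedent for our conclusion, but it requires a potential and pointwise information about it.

**Transport and extension tools.** We use Brenier's factorization [9] and adapt Cordero-Erausquin's proof of the log-Sobolev inequality [10]. The link between monotone fields and symmetric couplings appears in Ghoussoub and Moameni [11]. Our posterior estimate is a defective version of the contraction used for the proximal sampler [12]. Adding orthogonal coordinates before applying Kirszbraun's theorem is a known device; see, for example, [13].

## 3 Certificate inputs and log-concavity defects

### 3.1 Smoothed data and certified fields

Let $P$ be any law on $\mathbb R^d$ with finite second moment. Put $\gamma_v=N(0,vI)$ and $p_v=P*\gamma_v$ for $v>0$. Write $\operatorname{Var}(p)=\mathbb E_p|X-\mathbb EX|^2$.

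**Definition 1 (Certified field).** A Borel field $\widehat b$ has *residual* $\eta=\|\widehat b-\nabla\log p_v\|_{L^2(p_v)}$ at level $v$. It has *profile* $\kappa$ if $r\kappa(r)\in L^1_{\rm loc}([0,\infty))$ and

$$
\langle\widehat b(x)-\widehat b(y),x-y\rangle\le-\kappa(|x-y|)\,|x-y|^2\qquad(x\ne y).
$$

Its load and reserve are

$$
A_R=\int_0^R[-\kappa(r)]_+\,r\,dr,\qquad m_R=\operatorname*{ess\,inf}_{r\ge R}\kappa(r).
$$

An *admissible cost* is an increasing concave $\varphi$ with $\varphi(0)=0$, $\varphi'(0+)=1$ and tail slope $a_\varphi=\lim_{r\to\infty}\varphi'(r)>0$, such that $2\varphi''-\kappa r\varphi'\le0$ almost everywhere.

This is the setting of [1] for variance-exploding smoothing with unit diffusion coefficient. Our lower bounds use a single noise level, so they also cover the usual affine schedules. Indeed, if $fx+g^2s_\theta(x)$ has profile $\kappa$ and $f\ge0$, then $s_\theta$ has profile $\kappa/g^2$.

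### 3.2 Two measures of non-log-concavity

For $\alpha\ge0$, a density $e^{-\Phi}$ is *$\alpha$-log-concave* if $\Phi-\alpha|x|^2/2$ is convex.

**Definition 2 (Entropy defect).**

$$
\mathcal N_\alpha(p)=\inf\{\mathrm{KL}(p\|q):q\text{ is }\alpha\text{-log-concave}\}.
$$

Convolution with $\gamma_t$ turns $\alpha$-log-concavity into $\alpha/(1+\alpha t)$-log-concavity [14]. Data processing therefore gives

$$
\mathcal N_{\alpha/(1+\alpha t)}(p*\gamma_t)\le\mathcal N_\alpha(p). \tag{2}
$$

**Definition 3 (Pair defect).** For $m\ge0$,

$$
\mathcal D_m(p)=\sup_{X\sim p,\ X'\sim p}\mathbb E\Big[\langle\nabla\log p(X)-\nabla\log p(X'),X-X'\rangle+m|X-X'|^2\Big],
$$

where the supremum runs over all couplings.

The diagonal coupling shows that $\mathcal D_m\ge0$. It is finite for $p_v$, whose Fisher information is at most $d/v$.

We call a density *regular* if it is smooth, positive and bounded, with finite second moment. Its differential entropy $\mathsf h$ is then finite. A field $u$ is *$k$-monotone* if $\langle u(x)-u(y),x-y\rangle\ge k|x-y|^2$ for all $x,y$. We write $\operatorname{curl}u=(\nabla u-\nabla u^\top)/2$. All $L^2$ norms of matrix fields use the Frobenius norm.

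## 4 Main results: load lower bounds and their converse

### 4.1 A certificate bounds the pair defect

**Lemma 1 (Averaging the certificate).** *Let $\widehat b$ have profile $\kappa$ and residual $\eta$ at level $v$.*

*(a) If $0<m\le m_R$, then $\mathcal D_{m/2}(p_v)\le2A_R+mR^2+2\eta^2/m$.*

*(b) Let $A=A_R$ for a cutoff with $m_R\ge0$, or let $A=2\log(1/a_\varphi)$ for an admissible cost. Then $\mathcal D_0(p_v)\le2A+4\eta\sqrt{\operatorname{Var}(p_v)}$.*

The proof is in Appendix A. The rest of the argument uses only the pair defect.

### 4.2 From the pair defect to a convex potential

**Proposition 1 (Removing the load).** *Let $m\ge0$, $D>\mathcal D_m(p_v)$ and $\tau>0$. There is a Lipschitz field $c$ such that $-c$ is $\frac m{1+m\tau}$-monotone and*

$$
\|c-\nabla\log p_{v+\tau}\|_{L^2(p_{v+\tau})}^2<D/\tau.
$$

**Proposition 2 (Reducing the curl).** *Let $m\ge0$, $D>\mathcal D_m(p_v)$ and $s>0$. There are $\tau\in[2s/3,s]$ and a smooth, Lipschitz, $\frac m{1+2ms}$-monotone field $u$ with*

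$$
\|u+\nabla\log p_{v+\tau}\|_{L^2(p_{v+\tau})}^2\le\frac{3D}s,
\qquad
\|\operatorname{curl}u\|_{L^2(p_{v+\tau})}^2\le\frac{36D}{s^2}.
$$

Appendices B and C prove these propositions. The next inequality converts such a field into a log-concave law.

**Theorem 2 (Log-Sobolev inequality with curl).** *Let $\pi$ be regular with finite Fisher information. Let $u$ be smooth, Lipschitz and $k$-monotone, with $k>0$. Then*

$$
\mathcal N_{k/2}(\pi)\le\frac4{3k}\|u+\nabla\log\pi\|_{L^2(\pi)}^2+\frac2{k^2}\|\operatorname{curl}u\|_{L^2(\pi)}^2.
$$

When the curl vanishes, this follows from the Bakry–Émery inequality. In general the comparison law has to be constructed; see Appendix D. Combining the last two statements gives the following estimate.

**Theorem 3 (The pair defect controls the entropy defect).** *For all $v,s,m>0$,*

$$
\mathcal N_{m/(2+5ms)}(p_{v+s})\le300\Big(1+\frac1{ms}\Big)^2\mathcal D_m(p_v), \tag{3}
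$$

$$
\mathcal N_0(p_{v+s})\le83\,\mathcal D_0(p_v)^{1/3}\Big(\frac{\operatorname{Var}(p_{v+s})}s\Big)^{2/3}. \tag{4}
$$

### 4.3 The load lower bound

**Theorem 4 (Accuracy forces load).** *Let $\widehat b$ have profile $\kappa$ and residual $\eta$ at level $v$, and let $s>0$.*

*(a) If $0<m\le m_R$ and $\alpha=m/(4+5ms)$, then*

$$
A_R+\frac{mR^2}2+\frac{\eta^2}m\ \ge\ \frac1{600}\Big(\frac{ms}{2+ms}\Big)^2\mathcal N_\alpha(p_{v+s}). \tag{5}
$$

*(b) For either choice of $A$ in Lemma 1(b),*

$$
A+2\eta\sqrt{\operatorname{Var}(p_v)}\ \ge\ \frac{s^2\,\mathcal N_0(p_{v+s})^3}{2\cdot83^3\,\operatorname{Var}(p_{v+s})^2}. \tag{6}
$$

Theorems 3 and 4 are proved in Appendix E. To compare with (1), take $m=m_R\wedge R^{-2}$. Then $mR^2\le1$, and (5) gives

$$
a_R=\frac{\rho_R}m\le\exp\Big\{\frac{\eta^2}{2m}-\frac1{1200}\Big(\frac{ms}{2+ms}\Big)^2\mathcal N_\alpha(p_{v+s})\Big\}.
$$

Thus, at fixed $m$ and $\eta$, both outputs of the certificate decay exponentially in a quantity determined by the data. Part (b) covers attempts to avoid this by shrinking the reserve, enlarging the cutoff, or changing the cost.

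### 4.4 The entropy defect is the only obstruction

**Proposition 3 (Matching certificates).** *Suppose $\mathrm{KL}(p_v\|q)\le L$ for an $\alpha$-log-concave $q$ with $\alpha>0$. Let $s>0$ and $m=\alpha/(1+\alpha s)$. For every $K\ge0$ there are fields $\widehat b_\tau$, $0<\tau\le s$, with common profile $m-2K/r$, whose errors $e_\tau=\widehat b_\tau-\nabla\log p_{v+\tau}$ satisfy*

$$
\int_0^s\|e_\tau\|_{L^2(p_{v+\tau})}^2\,d\tau\le2L,
\qquad
\int_0^s\|e_\tau\|_{L^1(p_{v+\tau})}\,d\tau\le\frac L{2K}\quad(K>0).
$$

*Each field is a strongly log-concave score plus a field bounded by $K$.*

For $K=0$ the load vanishes, $R$ may tend to zero, and $\eta^2/m\le2L/(ms)$ at some level of the window. When $ms\asymp1$, this matches (5) up to universal constants and the shift in noise level. For $K>0$ the load is at most $2K^2/m$. The $L^1$ residual, which is the norm used by the perturbation lemma of [1], can therefore be made arbitrarily small with dimension-free load.

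**Corollary 1 (Certifiable data).** *Consider a family of data laws in arbitrary dimensions, and let $v_0\ge0$. The following are equivalent.*

1. *For each $v>v_0$, the laws admit certified fields at level $v$ with $m_R>0$ and with $A_R$, $R$, $1/m_R$ and $\eta$ bounded uniformly over the family.*
2. *For each $v>v_0$, there is $\alpha>0$ such that $\mathcal N_\alpha(p_v)$ is bounded uniformly over the family.*

### 4.5 Why quantized data force extensive load

**Corollary 2 (Quantized data).** *Fix a finite set $\mathcal A\subset\mathbb R$ with minimal spacing $\delta$, a number $\varepsilon>0$, and $0<v<\delta^2/4$. There is $c=c(\mathcal A,\varepsilon,v)>0$ with the following property. Let $P$ be any law on $\mathcal A^d$ with Shannon entropy at least $\varepsilon d$. Every certified field with $\eta^2\le cd$ at level $v$ satisfies*

$$
A_R\ge cd\quad\text{whenever }m_R\ge0,
\qquad
a_\varphi\le e^{-cd}\quad\text{for every admissible cost}.
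$$

The coordinates may be arbitrarily dependent. The mixture bound of [1] gives $A_R\le d\operatorname{diam}(\mathcal A)^2/(2v)$ for the exact score, so the optimal load is $\Theta(d)$.

For independent coordinates, the exact score is Lipschitz uniformly in $d$. Grönwall's inequality then gives dimension-free propagation on a fixed window of positive noise levels. On such data, every affine-tail certificate is exponentially worse than the global Lipschitz estimate. Appendix F proves Proposition 3 and both corollaries.

## 5 Conclusion

The two inputs of load–reserve propagation are constrained by the data. Up to a shift in noise level, they can be bounded independently of dimension exactly when the smoothed law is at bounded relative entropy from a uniformly strongly log-concave law. Non-gradient fields do not enlarge this class. Going beyond it requires a stability argument that uses more than a worst-case radial profile.

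## A Profiles and the pair defect

*Proof of Lemma 1.* Put $\omega(r)=-r\kappa(r)$, and let $y=x+re$ with $|e|=1$. Splitting the segment at $x+te$ gives

$$
\langle\widehat b(y)-\widehat b(x),e\rangle\le\omega(t)+\omega(r-t)\qquad(0<t<r).
$$

Integrating in $t$,

$$
\langle\widehat b(y)-\widehat b(x),y-x\rangle\le2\int_0^r\omega. \tag{7}
$$

If $0\le m\le m_R$, the right side is at most

$$
2A_R-m(r^2-R^2)_+\le2A_R+mR^2-mr^2.
$$

If $\varphi$ is admissible, then $\omega\le2(-\log\varphi')'$ almost everywhere. Since $-\log\varphi'$ is nondecreasing, the right side of (7) is also at most $4\log(1/a_\varphi)$.

Let $(X,X')$ couple $p_v$ with itself, and put $\ell^2=\mathbb E|X-X'|^2$. Replacing $\widehat b$ by the score changes the expectation of the left side of (7) by at most $2\eta\ell$. Part (a) follows from $2\eta\ell-m\ell^2/2\le2\eta^2/m$. Part (b) follows from $\ell\le2\sqrt{\operatorname{Var}(p_v)}$. ∎

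## B Removing the load

### B.1 An averaged Kirszbraun theorem

Kirszbraun's theorem extends any $1$-Lipschitz map from a subset of a Hilbert space into $\mathbb R^d$ to a $1$-Lipschitz map on the whole space.

**Lemma 2.** *Let $\mu$ have finite second moment, let $g\in L^2(\mu;\mathbb R^d)$ be continuous, and let $\theta>0$. Suppose*

$$
\sup_{Y\sim\mu,\ Y'\sim\mu}\mathbb E\big[|g(Y)-g(Y')|^2-\theta^2|Y-Y'|^2\big]<2a.
$$

*Then some $\theta$-Lipschitz $f$ satisfies $\|f-g\|_{L^2(\mu)}^2<a$.*

*Proof.* The integrand is continuous, and its absolute value is bounded by a sum of continuous integrable functions of each variable. Kantorovich duality [15, Theorem 5.10] bounds it pointwise by $\psi_1(y)+\psi_2(y')$, for integrable $\psi_1,\psi_2$ with $\int(\psi_1+\psi_2)\,d\mu<2a$.

Set $\psi=(\psi_1+\psi_2)/2$, which is finite on a set $E$ of full measure. By symmetry,

$$
|g(y)-g(y')|^2\le\theta^2|y-y'|^2+\psi(y)+\psi(y')\qquad(y,y'\in E).
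$$

Taking $y=y'$ shows that $\psi\ge0$. Let $(\mathbf e_y)_{y\in E}$ be the standard orthonormal basis of $\ell^2(E)$. The last display says that

$$
\big(\theta y,\sqrt{\psi(y)}\,\mathbf e_y\big)\longmapsto g(y)
$$

is $1$-Lipschitz on a subset of $\mathbb R^d\oplus\ell^2(E)$. Let $F$ be a Kirszbraun extension, and put $f(y)=F(\theta y,0)$. Then $f$ is $\theta$-Lipschitz and $|f-g|^2\le\psi$ on $E$. ∎

### B.2 Contraction of posteriors

Let $\mu,\nu$ be regular with finite Fisher information, and let $(X,X')$ be their optimal quadratic coupling. We use the standard inequality

$$
\mathbb E\langle\nabla\log\mu(X)-\nabla\log\nu(X'),X-X'\rangle\ge0. \tag{8}
$$

It follows by applying Lemma 3 below with $w=\mathrm{id}$ in both directions and adding.

*Proof of Proposition 1.* Write $b=\nabla\log p_v$ and $\theta=1/(1+m\tau)$. The posterior

$$
\mu_y(x)\propto p_v(x)e^{-|x-y|^2/(2\tau)}
$$

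is regular with finite Fisher information. Its score is $b(x)-(x-y)/\tau$. By Tweedie's formula, its mean is $g(y)=y+\tau\nabla\log p_{v+\tau}(y)$.

Let $(Y,Y')$ couple $p_{v+\tau}$ with itself. Given this pair, draw $(X,X')$ from the optimal coupling of $\mu_Y$ and $\mu_{Y'}$. This choice is measurable by [15, Corollary 5.22]. Both $X$ and $X'$ have law $p_v$.

Write $\Delta$ for the difference between the two copies. By (8) and Definition 3,

$$
\begin{aligned}
\mathbb E|\Delta X|^2
&\le\mathbb E\langle\Delta Y,\Delta X\rangle+\tau\,\mathbb E\langle b(X)-b(X'),\Delta X\rangle\\
&\le\mathbb E\langle\Delta Y,\Delta X\rangle+\tau\mathcal D_m(p_v)-m\tau\,\mathbb E|\Delta X|^2.
\end{aligned}
$$

Use $\langle\Delta Y,\Delta X\rangle\le\frac\theta2|\Delta Y|^2+\frac1{2\theta}|\Delta X|^2$ and conditional Jensen's inequality to obtain

$$
\mathbb E|g(Y)-g(Y')|^2\le\mathbb E|\Delta X|^2\le\theta^2\,\mathbb E|\Delta Y|^2+2\theta\tau\mathcal D_m(p_v).
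$$

Lemma 2 gives a $\theta$-Lipschitz $f$ with $\|f-g\|_{L^2(p_{v+\tau})}^2<\tau D$. Take $c=(f-\mathrm{id})/\tau$, and note that $(1-\theta)/\tau=m/(1+m\tau)$. ∎

## C Reducing the curl

*Proof of Proposition 2.* Write $b_\tau=\nabla\log p_{v+\tau}$ and $k_0=m/(1+ms)$.

**A smooth zero-load sampler.** For each $\tau\in[s/3,s]$, Proposition 1 gives a Lipschitz field $c$ such that $-c$ is $k_0$-monotone and

$$
\|c-b_\tau\|_{L^2(p_{v+\tau})}^2<3D/s. \tag{9}
$$

Mollification preserves monotonicity and approximates $c$ uniformly. We may therefore assume that $c$ is smooth, with bounded derivatives of every positive order.

For fixed $c$, the left side of (9) is continuous in $\tau\in[s/3,s]$. This follows by dominated convergence from

$$
|b_\tau|^2p_{v+\tau}\le(|b_0|^2p_v)*\gamma_\tau,\qquad\gamma_\tau\le3^{d/2}\gamma_s.
$$

By compactness, we can choose such fields $c_\tau$, piecewise constant in $\tau$ with finitely many pieces, so that (9) holds throughout $[s/3,s]$.

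**Two conditional means.** Put $T=2s/3$. Let $X\sim p_v$, let $W$ be an independent Brownian motion, and set $Y_t=X+W_{s-t}$ for $0\le t\le T$. Time reversal [16] gives

$$
dY_t=b_{s-t}(Y_t)\,dt+dB_t.
$$

By Tweedie's formula,

$$
G_t(y):=\mathbb E[Y_T\mid Y_t=y]=y+(T-t)b_{s-t}(y).
$$

In particular, $\nabla G_t$ is symmetric. The process $G_t(Y_t)$ is a square-integrable martingale, so

$$
Y_T=G_t(Y_t)+\int_t^T\nabla G_r(Y_r)\,dB_r.
$$

Let $\widehat G_t(y)$ be the mean at time $T$ of the diffusion with drift $c_{s-r}$ and unit noise, started from $y$ at time $t$. By synchronous coupling, $\widehat G_t$ is $e^{-k_0(T-t)}$-Lipschitz. It is smooth in $y$ and solves the backward Kolmogorov equation on each time piece. Itô's formula along the *ideal* process gives

$$
Y_T=\widehat G_t(Y_t)+\int_t^T\nabla\widehat G_r(Y_r)\,dB_r+\int_t^T\nabla\widehat G_r\,(b_{s-r}-c_{s-r})(Y_r)\,dr.
$$

Subtract the two representations and take second moments. The difference at time $t$ is orthogonal to the stochastic integral, and $\|\nabla\widehat G_r\|_{\rm op}\le1$. Itô's isometry and (9) yield

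$$
\mathbb E|(\widehat G_t-G_t)(Y_t)|^2+\int_t^T\mathbb E\|(\nabla\widehat G_r-\nabla G_r)(Y_r)\|_F^2\,dr\le\frac{3D}s(T-t)^2. \tag{10}
$$

**Choosing a level.** At $t=0$, the right side of (10) is $4sD/3$. Hence some $t\in[0,s/3]$ satisfies

$$
\mathbb E\|(\nabla\widehat G_t-\nabla G_t)(Y_t)\|_F^2\le4D.
$$

For this $t$, set $\tau=s-t$ and $u=(\mathrm{id}-\widehat G_t)/(T-t)$. Since $u+b_\tau=(G_t-\widehat G_t)/(T-t)$, the first claimed bound follows from (10). The curl bound follows because $\nabla G_t$ is symmetric and $T-t\ge s/3$. Finally, $u$ is monotone with constant

$$
\frac{1-e^{-k_0(T-t)}}{T-t}\ge\frac{k_0}{1+k_0(T-t)}\ge\frac m{1+2ms}.\qquad∎
$$

## D Transport with a curl defect

### D.1 The entropy inequality

We use the following form of Brenier's theorem [9; 17, Corollary 5]. Between two smooth positive densities on $\mathbb R^d$ with finite second moments, the optimal quadratic transport is a smooth diffeomorphism $\nabla\phi$, with $\phi$ convex.

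**Lemma 3.** *Let $\mu,\nu$ be regular, and let $\mu$ have finite Fisher information. Let $w$ be smooth, Lipschitz and $\lambda$-monotone, with $\lambda>0$. Let $\nabla\phi$ be the Brenier map from $\mu$ to $w_\#\nu$, and put $S=w^{-1}\circ\nabla\phi$. Then $S_\#\mu=\nu$, and*

$$
-\int\langle\nabla\log\mu,S-\mathrm{id}\rangle\,d\mu\ \ge\ \mathsf h(\nu)-\mathsf h(\mu)-\frac{\|\operatorname{curl}w\|_{L^2(\nu)}^2}{2\lambda^2}.
$$

*Proof.* Strong monotonicity makes $w$ a smooth diffeomorphism of $\mathbb R^d$. Thus $w_\#\nu$ has a smooth positive density, and $S$ is a diffeomorphism carrying $\mu$ to $\nu$.

At a point $y$, write $M=\nabla w(S(y))=Q+J$, where $Q\succeq\lambda I$ is symmetric and $J$ is antisymmetric. Then $\nabla S=M^{-1}\nabla^2\phi$. The symmetric part of $M^{-1}$ is

$$
N=M^{-1}QM^{-\top}\succ0.
$$

Since $\nabla^2\phi$ is symmetric and positive definite, $\operatorname{div}S=\operatorname{tr}(N\nabla^2\phi)$, and $N\nabla^2\phi$ has positive eigenvalues. Hence $\operatorname{div}S>0$. Applying $z\ge1+\log z$ to these eigenvalues gives

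$$
\operatorname{div}S\ge d+\log\det(N\nabla^2\phi)=d+\log\det\nabla S-\log\frac{\det M}{\det Q}. \tag{11}
$$

The matrix $\widetilde J=Q^{-1/2}JQ^{-1/2}$ is antisymmetric, so

$$
\log\frac{\det M}{\det Q}=\frac12\log\det(I+\widetilde J^\top\widetilde J)\le\frac12\|\widetilde J\|_F^2\le\frac{\|J\|_F^2}{2\lambda^2}.
$$

The change of variables $\mu=(\nu\circ S)\det\nabla S$ gives $\int\log\det\nabla S\,d\mu=\mathsf h(\nu)-\mathsf h(\mu)$. Moreover,

$$
\int\operatorname{div}S\,d\mu=-\int\langle\nabla\log\mu,S\rangle\,d\mu.
$$

To justify this identity, integrate by parts against compactly supported cutoffs increasing to $1$, with gradients tending uniformly to $0$. The limit is valid because $\operatorname{div}S\ge0$ and $S,\nabla\log\mu\in L^2(\mu)$. The same identity holds for $\mathrm{id}$, with value $d$. Integrating (11) completes the proof. ∎

### D.2 Proof of Theorem 2

Put

$$
\lambda=k/2,\qquad w=u-\lambda\,\mathrm{id},\qquad\epsilon=\|u+\nabla\log\pi\|_{L^2(\pi)},\qquad\mathcal K=\frac2{k^2}\|\operatorname{curl}u\|_{L^2(\pi)}^2.
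$$

**An approximate subgradient.** Apply Lemma 3 with $\mu=\nu=\pi$. Let $Y\sim\pi$ and $X=S(Y)$. Then $X\sim\pi$ and $w(X)=\nabla\phi(Y)$. With $\ell^2=\mathbb E|X-Y|^2$, the lemma and Cauchy–Schwarz give

$$
\mathbb E\langle u(Y),Y-X\rangle\le\mathcal K+\epsilon\ell.
$$

Monotonicity moves the field to the other endpoint:

$$
\mathbb E\langle u(X),Y-X\rangle\le\mathcal K+\epsilon\ell-k\ell^2.
$$

Because $X$ and $Y$ have the same law, $\mathbb E\langle X,Y-X\rangle=-\ell^2/2$. Therefore

$$
\mathbb E\langle w(X),Y-X\rangle\le\mathcal K+\epsilon\ell-\frac{3k}4\ell^2\le\mathcal K+\frac{\epsilon^2}{3k}.
$$

The function $\phi$ is $\pi$-integrable, since it lies between an affine function and $\phi(0)+\langle\nabla\phi(y),y\rangle$. Define

$$
\Gamma=\phi(X)-\phi(Y)+\langle w(X),Y-X\rangle.
$$

Then $\mathbb E\Gamma\le\mathcal K+\epsilon^2/(3k)$. The supporting hyperplane of $\phi$ at $Y$ gives, for every $z$,

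$$
\phi(z)\ge\phi(X)+\langle w(X),z-X\rangle-\Gamma.
$$

For $\Phi=\phi+\lambda|\cdot|^2/2$, this reads

$$
\Phi(z)\ge\Phi(X)+\langle u(X),z-X\rangle+\frac\lambda2|z-X|^2-\Gamma. \tag{12}
$$

**The entropy bound.** The density $q\propto e^{-\Phi}$ is regular and $\lambda$-log-concave. Let $Z\sim q$ be the image of $X$ under the Brenier map from $\pi$ to $q$. Lemma 3 with $w=\mathrm{id}$, together with (12), gives

$$
\begin{aligned}
\mathrm{KL}(\pi\|q)
&=\mathsf h(q)-\mathsf h(\pi)+\mathbb E[\Phi(X)-\Phi(Z)]\\
&\le-\mathbb E\langle\nabla\log\pi(X)+u(X),Z-X\rangle-\frac\lambda2\mathbb E|Z-X|^2+\mathbb E\Gamma\\
&\le\frac{\epsilon^2}k+\mathcal K+\frac{\epsilon^2}{3k}.\qquad∎
\end{aligned}
$$

## E The lower bounds

*Proof of Theorem 3.* Take $D>\mathcal D_m(p_v)$, and let $\tau,u$ be given by Proposition 2. Put $k=m/(1+2ms)$ and $\Theta=1/(ks)=2+1/(ms)$. By Theorem 2,

$$
\mathcal N_{k/2}(p_{v+\tau})\le4\Theta D+72\Theta^2D\le74\Theta^2D\le300\Big(1+\frac1{ms}\Big)^2D.
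$$

Apply (2) with $t=s-\tau\le s/3$, noting that $2/k+s/3\le(2+5ms)/m$. Letting $D\downarrow\mathcal D_m(p_v)$ proves (3).

For (4), take $D>\mathcal D_0(p_v)$. Put $n=\operatorname{Var}(p_{v+s})/s$, and let $\bar x$ be the mean of $P$. Convexity of relative entropy gives

$$
\mathrm{KL}\big(p_{v+s}\,\|\,N(\bar x,sI)\big)\le\frac{\operatorname{Var}(p_v)}{2s}\le n.
$$

If $D>n$, this is at most $D^{1/3}n^{2/3}$.

Otherwise, let $z=(D/n)^{1/3}\le1$ and apply Proposition 2 with $m=0$. The field $u(x)+(z/s)(x-\bar x)$ is $(z/s)$-monotone and has the same curl as $u$. Its squared $L^2(p_{v+\tau})$ distance from $-\nabla\log p_{v+\tau}$ is at most $(6D+2z^2n)/s$. Theorem 2 and (2) yield

$$
\mathcal N_0(p_{v+s})\le\frac{8D}z+\frac83zn+\frac{72D}{z^2}\le83D^{1/3}n^{2/3}.
$$

Let $D\downarrow\mathcal D_0(p_v)$. ∎

*Proof of Theorem 4.* For (a), combine Lemma 1(a) with (3), applied with $m/2$ in place of $m$. For (b), cube (4) and use Lemma 1(b). ∎

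## F Matching certificates and quantized data

### F.1 The converse

*Proof of Proposition 3.* The density $q_\tau=q*\gamma_\tau$ is $m$-log-concave for $0<\tau\le s$. Put $\xi_\tau=\nabla\log(p_{v+\tau}/q_\tau)$. The relative de Bruijn identity for laws with finite second moments [18] states that

$$
\frac12\int_0^s\|\xi_\tau\|_{L^2(p_{v+\tau})}^2\,d\tau=\mathrm{KL}(p_v\|q)-\mathrm{KL}(p_{v+s}\|q_s)\le L.
$$

Let $\Pi_K$ be projection onto the centered ball of radius $K$, and define

$$
\widehat b_\tau=\nabla\log q_\tau+\Pi_K\xi_\tau.
$$

The first summand has profile $m$, and the second lowers the profile by at most $2K/r$. The error satisfies $|e_\tau|=(|\xi_\tau|-K)_+$. This is at most $|\xi_\tau|$, and at most $|\xi_\tau|^2/(4K)$ when $K>0$. ∎

*Proof of Corollary 1.* Assume the first condition. For $v>v_0$, apply Theorem 4(a) at a fixed level $v'\in(v_0,v)$ with $s=v-v'$. This gives the second condition.

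Conversely, fix $v_0<v_1<v_2<v$. Apply Proposition 3 on $[v_1,v_2]$ with $K=0$. For each member of the family, it gives a level $v'\in(v_1,v_2]$ and a field with constant profile $m>0$ and bounded residual. Both $m$ and the bound are uniform over the family. Lemma 1(a), with $R=1$, bounds $\mathcal D_{m/2}(p_{v'})$ uniformly. Proposition 1 with $\tau=v-v'\in[v-v_2,v]$ then supplies the required field at level $v$, with zero load. ∎

### F.2 The entropy defect of quantized data

*Proof of Corollary 2.* Fix $s>0$ with $t=v+s<\delta^2/4$, and write $H$ for Shannon entropy.

**One coordinate.** Let $\nu$ be a law on $\mathcal A$ with at least two atoms. For $U\sim\nu$ observed with Gaussian noise of variance $t$,

$$
\big(\log(\nu*\gamma_t)\big)''(y)=-\frac1t+\frac{\operatorname{Var}(U\mid y)}{t^2}.
$$

The posterior mean is continuous in $y$ and tends to the extreme atoms as $y\to\pm\infty$. At some $y$, it is therefore the midpoint of two consecutive atoms. There $\operatorname{Var}(U\mid y)\ge\delta^2/4>t$, so $\nu*\gamma_t$ is not log-concave.

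The laws on $\mathcal A$ with $H(\nu)\ge\varepsilon/2$ form a compact set, and log-concave densities are closed in $L^1$. Pinsker's inequality gives

$$
c_1:=\inf_{H(\nu)\ge\varepsilon/2}\mathcal N_0(\nu*\gamma_t)>0.
$$

**All coordinates.** Let $X\sim P$ and $Y=X+\sqrt t\,Z$, where $Z$ is an independent standard Gaussian. Let $\nu_i$ be the conditional law of $X_i$ given $Y_{<i}$. The conditional law of $Y_i$ is then $\nu_i*\gamma_t$. By data processing,

$$
\sum_i\mathbb EH(\nu_i)=\sum_iH(X_i\mid Y_{<i})\ge\sum_iH(X_i\mid X_{<i})\ge\varepsilon d.
$$

Since $H(\nu_i)\le\log|\mathcal A|$, it follows that

$$
\sum_i\mathbb P\{H(\nu_i)\ge\varepsilon/2\}\ge\frac{\varepsilon d}{2\log|\mathcal A|}.
$$

Marginals of log-concave densities are log-concave by Prékopa's theorem. Hence the successive conditional densities of a log-concave $q$ are log-concave. The chain rule for relative entropy gives

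$$
\mathcal N_0(p_t)\ge\frac{c_1\varepsilon d}{2\log|\mathcal A|}.
$$

Finally, $\operatorname{Var}(p_v)\le\operatorname{Var}(p_t)\le Cd$. Thus (6) gives $A+2\eta\sqrt{Cd}\ge c_2d$, where $C$ and $c_2>0$ depend only on $\mathcal A,\varepsilon,v$. For sufficiently small $c$, the assumption $\eta^2\le cd$ forces $A\ge2cd$. The two choices of $A$ give the two conclusions. ∎

## G Limitations

We do not know whether the extra smoothing in Theorem 3, or the factor $(1+1/(ms))^2$, can be removed. The numerical constants have not been optimized.

The matching bounds characterize load and residual jointly. If $\eta$ is required to be very small, the smallest load may be much larger than the entropy defect. The lower bounds concern radial certificates, and they do not imply that the sampler itself is unstable.
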